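\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Gaussian Beliefs in\\ Chance-Constrained Active Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chance constraints let an active inference agent leave a safe region with a small preset probability. The beliefs that minimize free energy under such constraints are discontinuous, and the corresponding controllers are nonlinear. Practical methods use Gaussian beliefs and affine controllers instead. We determine the worst-case cost of this replacement. For any Gaussian model and any number of centered two-sided chance constraints with violation probability $\epsilon$, some Gaussian belief satisfies every constraint and has excess free energy at most $\epsilon(1-\epsilon)/(2z^2\varphi(z)^2)$ times the minimum over all beliefs. Here $\varphi$ is the standard normal density and $z$ is its upper $\epsilon/2$ quantile. The factor is $1.81$ for $\epsilon=0.05$. It is independent of the dimension, the horizon, the correlations and the number of constraints, and it cannot be improved. Chance-constrained message passing with moment matching converges to this belief. For linear diffusions in which noise and control share a channel, the same factor is the exact worst-case ratio between the energies of affine and unrestricted feedback. For positively correlated one-sided constraints, we find the exact worst-case ratio between open-loop and feedback control. Finally, for general polyhedral safe regions, including obstacles, a single Gaussian can fail, but a randomly drawn Gaussian is within a dimension-free factor of the optimum at any positive tolerance. We determine that factor up to logarithms.
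\end{abstract}

\section{Introduction}
\label{sec:introduction}
Active inference (ActInf) describes perception and action as the minimization of a free energy under a generative model \citep{friston2010}. Goals are usually supplied as prior beliefs. \citet{vandelaar2021} proposed to supply them as \emph{chance constraints}, which bound the probability of leaving a safe region. They showed that an active constraint rescales a belief on the safe and unsafe regions, and that this correction is a message on a factor graph. Since the exact messages quickly become intractable, their algorithm replaces each corrected belief by a Gaussian. They did not bound the free energy that is lost in this way.

Stochastic control makes the same compromise. Chance-constrained path planning and covariance steering optimize over open-loop or affine controllers, which keep the state Gaussian \citep{blackmore2011,okamoto2018}. Affine feedback is optimal for steering between Gaussian laws \citep{chen2016}, but that result does not cover chance constraints. \citet{dokania2026} give an exact convex formulation within the affine class. \citet{kumagai2026} show that Markov policies suffice within this class, and note that its global optimality remains unknown. Unrestricted feedback can be computed by duality and path-integral sampling \citep{patil2025}, which does not tell us how much better it can be.

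Two other kinds of guarantee come close. Error bounds for expectation propagation \citep{minka2001} assume smooth, strongly log-concave factors \citep{dehaene2015}, whereas the factor of a chance constraint is neither smooth nor log-concave. In robust optimization, the loss of affine policies is known and grows with the number of constraints \citep{bertsimas2012}. One might expect growth here too, because a non-Gaussian belief can coordinate which constraints it violates. To our knowledge, no sharp or dimension-free bound on the loss was available.

This paper shows that, for two basic families of constraints, many interacting constraints are no worse than one constraint on one variable. Our main contributions are the following:
\begin{enumerate}
\item We find the exact worst-case ratio between the Gaussian and the unrestricted optimum for centered two-sided constraints. We do the same for translated Gaussians under positively correlated one-sided constraints. No safe region or violation probability is relaxed. (Theorem~\ref{thm:price})
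\item We prove that message passing attains these ratios. For two-sided constraints, the algorithm is that of \citet{vandelaar2021}. (Theorem~\ref{thm:mp})
\item For arbitrary polyhedral safe regions, we determine the corresponding ratio for randomly drawn Gaussians up to logarithmic factors. (Theorem~\ref{thm:general})
\item We turn these results into guarantees for affine, open-loop and randomized affine controllers against all nonlinear feedback laws. (Theorem~\ref{thm:control})
\end{enumerate}

The main proof rests on one observation. However the constraints interact, the exact solution moves the relevant moment of each marginal at least as far as one isolated correction would. One correction, in turn, covers at least a fixed fraction $\kappa$ of the distance that the Gaussian solution has to cover. Integrating along a path of models converts this comparison of moments into the ratio $1/\kappa$ of free energies.

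\section{Problem Statement}
\label{sec:problem}
We consider a Gaussian generative model $p=\N(m,V)$ on $\R^n$, with $V$ positive definite. The vector $x\in\R^n$ may collect a whole future trajectory. Observations and Gaussian priors are absorbed in $p$. We write $\varphi$ for the standard normal density and $Q(z)=\int_z^\infty\varphi$ for its tail.

\subsection{Chance-Constrained Free Energy}
We measure the free energy of a belief $q$ from its unconstrained minimum,
\begin{align*}
F[q]=\KL(q\,\|\,p)\,.
\end{align*}
Let $\Sf_1,\dots,\Sf_M\subset\R^n$ be safe regions with indicator functions $g_j$, and let $\epsilon_j\in(0,1)$. A belief is \emph{feasible} if
\begin{align}
q(\Sf_j^c)\le\epsilon_j\,,\qquad j=1,\dots,M\,. \label{eq:chance}
\end{align}
We write $F^*$ for the infimum of $F$ over all feasible beliefs. On a tree with constraints on individual variables, this is the Bethe free energy problem of \citet{vandelaar2021}, because the Bethe approximation is then exact \citep{yedidia2005}. We do not assume a tree, and we place no bound on $\sum_j\epsilon_j$.

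\subsection{Corridors and Floors}
Let $y_j=a_j^\top(x-m)$ with $a_j\ne0$, and let $\sigma_j^2=a_j^\top Va_j$. The sharp results concern safe regions $\Sf_j=\{\ell_j\le b_j\}$ in one of two settings.
\begin{description}
\item[Corridors.] For all $j$, $\ell_j=y_j^2$ and $b_j>0$. The agent must stay close to its nominal trajectory. The $a_j$ and $\epsilon_j$ are arbitrary.
\item[Floors.] For all $j$, $\ell_j=-y_j$, $b_j\in\R$ and $\epsilon_j\le1/5$. The agent must stay above given levels, which the nominal trajectory may violate. We assume that $a_i^\top Va_j\ge0$ for all $i,j$.
\end{description}
For these settings we define
\begin{subequations}
\label{eq:kappa}
\begin{align}
\kappa(\epsilon)&=\frac{2z^2\varphi(z)^2}{\epsilon(1-\epsilon)}\,,\quad\text{with } 2Q(z)=\epsilon &&\text{(corridors)},\\
\kappa(\epsilon)&=\frac{\varphi(z)^2}{\epsilon(1-\epsilon)}\,,\quad\text{with } Q(z)=\epsilon &&\text{(floors)}.
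\end{align}
\end{subequations}
We write $z_j$ for the quantile that belongs to $\epsilon_j$, and put $\kappa=\min_j\kappa(\epsilon_j)$.

\subsection{Goal-Driven Beliefs}
A goal-driven agent replaces the constraints by goal priors $\exp(-\tau_j\ell_j)$ with weights $\tau_j\ge0$. Its belief $p_\tau\propto p\exp(-\sum_j\tau_j\ell_j)$ is Gaussian:
\begin{subequations}
\label{eq:goal}
\begin{align}
p_\tau&=\N\Big(m,\big(V^{-1}+2\textstyle\sum_j\tau_ja_ja_j^\top\big)^{-1}\Big)&&\text{(corridors)},\\
p_\tau&=\N\Big(m+V\textstyle\sum_j\tau_ja_j,\;V\Big)&&\text{(floors)}.
\end{align}
\end{subequations}
In both cases the mean $c_j(\tau)=\E_{p_\tau}[\ell_j]$ is nonincreasing in every $\tau_i$. Its value $c$ determines the law of $\ell_j$, because $y_j\sim\N(0,c)$ for corridors and $y_j\sim\N(-c,\sigma_j^2)$ for floors. We denote this law of $\ell_j$ by $\nu_j^c$. The violation probability $\beta_j(c)=\nu_j^c(\ell_j>b_j)$ is strictly increasing in $c$, and equals $\epsilon_j$ at
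\begin{align*}
\bar c_j=b_j/z_j^2\quad\text{(corridors)},\qquad \bar c_j=b_j-z_j\sigma_j\quad\text{(floors)}.
\end{align*}

We ask three questions:
\begin{enumerate}
\item How far above $F^*$ is the best feasible Gaussian belief, and does message passing find it (Theorems~\ref{thm:price} and~\ref{thm:mp})?
\item What remains true for other safe regions (Theorem~\ref{thm:general})?
\item What follows for the controlled system itself (Theorem~\ref{thm:control})?
\end{enumerate}

\section{Guarantees for Gaussian Beliefs}
\label{sec:methods}
We first describe the exact solution, then study a single correction, and then combine the two. Appendix~\ref{app:standard} states the standard results that we use. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Optimal Beliefs}
The first lemma is the usual form of an information projection \citep{csiszar1975}. Related statements for chance constraints appear in \citet{vandelaar2021} and \citet{patil2025}. It holds for arbitrary measurable safe regions.

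\begin{lemma}
\label{lem:optimal}
Suppose that some belief with finite free energy satisfies \eqref{eq:chance} with strict inequalities. Then there is $\eta\in[0,\infty)^M$ such that
\begin{align}
q^*(x)=\frac1Z\,p(x)\exp\Big(-\sum_j\eta_j\big(1-g_j(x)\big)\Big) \label{eq:qstar}
\end{align}
is feasible, and every belief $q$ satisfies
\begin{align}
F[q]\ge F[q^*]+\sum_j\eta_j\big(\epsilon_j-q(\Sf_j^c)\big)\,. \label{eq:sensitivity}
\end{align}
In particular, $F[q^*]=F^*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:optimal}.
\end{proof}

For corridors and floors, $p_\tau$ satisfies the hypothesis when all weights are large. The marginals of \eqref{eq:qstar} are high-dimensional integrals, but we need only one qualitative fact about them.

\begin{lemma}
\label{lem:monotone}
Consider corridors or floors. Let $q\propto p_\tau\exp(-\sum_i\eta_i(1-g_i))$ with $\tau,\eta\ge0$. For each $j$, the law of $\ell_j$ under $q$ has a nonincreasing density with respect to its law under $p_\tau$.
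\end{lemma}
\begin{proof}
See Appendix~\ref{pf:monotone}.
\end{proof}

\subsection{A Single Correction}
Let $c\ge\bar c_j$. The correction of \citet[Theorem~1]{vandelaar2021} rescales $\nu_j^c$ so that the safe and unsafe regions have masses $1-\epsilon_j$ and $\epsilon_j$. This lowers the mean of $\ell_j$ by
\begin{align}
\Delta_j(c)=\big(\beta_j(c)-\epsilon_j\big)\Big(\E_{\nu_j^c}[\ell_j\mid\ell_j>b_j]-\E_{\nu_j^c}[\ell_j\mid\ell_j\le b_j]\Big)\,. \label{eq:delta}
\end{align}
No feasible monotone reweighting lowers it by less.

\begin{lemma}
\label{lem:least}
Let $c\ge\bar c_j$. Let $\nu$ be a law with finite mean that has a nonincreasing density with respect to $\nu_j^c$. If $\nu(\ell_j>b_j)\le\epsilon_j$, then $\E_\nu[\ell_j]\le c-\Delta_j(c)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:least}.
\end{proof}

A goal-driven belief has to lower the mean all the way to $\bar c_j$. The next lemma compares the two displacements, uniformly in the size of the violation.

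\begin{lemma}
\label{lem:scalar}
For corridors and floors, and for all $c\ge\bar c_j$,
\begin{align*}
\kappa(\epsilon_j)\,(c-\bar c_j)\le\Delta_j(c)\le c-\bar c_j\,.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:scalar}.
\end{proof}

\subsection{The Price of Gaussian Beliefs}
We say that weights $\tau\ge0$ \emph{do not overcorrect} if $p_\tau(\Sf_j^c)\ge\epsilon_j$ whenever $\tau_j>0$. We can now state the main result.

\begin{theorem}
\label{thm:price}
Consider any Gaussian model with any number of corridors, or with any number of floors.
\begin{enumerate}
\item[(a)] If $\tau$ does not overcorrect, then $F[p_\tau]\le F^*/\kappa$.
\item[(b)] There is exactly one feasible belief $\tilde q=p_\tau$ with weights that do not overcorrect. It satisfies
\begin{align}
F^*\le F[\tilde q]\le\frac{F^*}{\kappa}\,. \label{eq:main}
\end{align}
For corridors, $\tilde q$ minimizes $F$ over all feasible Gaussians. For floors, it minimizes $F$ over all feasible translates of $p$.
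\item[(c)] Fix $\epsilon\in(0,1)$ for corridors, or $\epsilon\in(0,1/5]$ for floors. The supremum of $F[\tilde q]/F^*$ over all instances with $\epsilon_j\equiv\epsilon$ and $F^*>0$ equals $1/\kappa(\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:price}.
\end{proof}

Table~\ref{tab:price} lists some values. The supremum in (c) is approached with a single variable whose constraint is slightly violated by the prior. Both free energies are additive over independent copies of an instance, so the bound is also sharp among instances with arbitrarily large $F^*$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$\epsilon$ & $0.2$ & $0.1$ & $0.05$ & $0.01$ & $0.001$\\ \hline
Corridors & $1.58$ & $1.56$ & $1.81$ & $3.57$ & $14.6$\\
Floors & $2.04$ & $2.92$ & $4.47$ & $13.9$ & $88.1$
\end{tabular}
\caption{The worst-case ratio $1/\kappa(\epsilon)$ from \eqref{eq:kappa}, to three digits.}
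\label{tab:price}
\end{table}

\subsection{Message Passing}
Attach an auxiliary node to each $y_j$, with outgoing message $\exp(-\tau_j\ell_j)$. The inbound message is the marginal of $y_j$ under $p_\tau$ with $\tau_j$ set to zero. The node corrects this marginal, matches a Gaussian to the result, and repeats until the constraint holds within a tolerance $\delta$. Algorithm~\ref{alg:mp} states this procedure in our notation. For corridors, the node update is Algorithm~1 of \citet{vandelaar2021}. For floors, it is the variant that matches the mean and keeps the variance.

\begin{algorithm}[h]
\caption{Gaussian message passing for corridors or floors}
\label{alg:mp}
\begin{algorithmic}
\STATE Set $\tau=0$
\FOR{$j=1,\dots,M,\,1,\dots,M,\,\dots$}
\STATE Set $\tau_j\leftarrow0$, then $c\leftarrow c_j(\tau)$ and $c'\leftarrow c$
\WHILE{$\beta_j(c')>\epsilon_j+\delta$}
\STATE Correct and match moments: $c'\leftarrow c'-\Delta_j(c')$
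\ENDWHILE
\STATE Set $\tau_j\leftarrow\frac12(1/c'-1/c)$ for corridors, or $\tau_j\leftarrow(c-c')/\sigma_j^2$ for floors
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:mp}
Algorithm~\ref{alg:mp} has the following properties.
\begin{enumerate}
\item[(a)] Each pass of the inner loop multiplies $c'-\bar c_j$ by a factor in $[0,1-\kappa]$.
\item[(b)] Let $\delta=0$, and replace the inner loop by its limit $c'=\min(c,\bar c_j)$. Then the beliefs after successive sweeps converge to $\tilde q$.
\item[(c)] For $\delta>0$, every fixed point satisfies $p_\tau(\Sf_j^c)\le\epsilon_j+\delta$ for all $j$, and $F[p_\tau]\le F^*/\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:mp}.
\end{proof}

One constant thus governs both the speed of the loop inside a node and the accuracy of the result on the whole graph.

\subsection{General Safe Regions}
Neither the centering of corridors nor the sign condition for floors can be dropped.

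\begin{lemma}
\label{lem:counter}
Let $p=\N(0,I_n)$ with $n\ge2$. Let $y_j=x_j$ for $j\le n$, and $y_{n+1}=-\sum_ix_i$. Take $\epsilon_j=1/(n+1)$, and either $\Sf_j=\{y_j\ge0\}$ for all $j$ or $\Sf_j=\{0\le y_j\le1\}$ for all $j$. Then $F^*<\infty$. However, every nondegenerate Gaussian violates some constraint with probability at least $1/2$, and no mixture of nondegenerate Gaussians is feasible.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:counter}.
\end{proof}

A general guarantee therefore needs both randomization and a positive tolerance. These two relaxations are also sufficient. We say that a safe region has \emph{complexity} $k$ if it is built from at most $k$ half-spaces by unions, intersections and complements. The outside of a polyhedral obstacle with $k$ faces is an example. A \emph{random Gaussian} $G$ is a nondegenerate Gaussian whose mean and covariance are drawn at random. We charge it $\E F[G]$, which by convexity is at least the free energy of the mixture.

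\begin{theorem}
\label{thm:general}
Let $k\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Consider any Gaussian model and any number of safe regions of complexity $k$, with $F^*<\infty$. There is a random Gaussian $G$ such that
\begin{align}
\E\,G(\Sf_j^c)&\le\epsilon_j+\delta\quad\text{for all }j\,, \label{eq:relaxed}\\
\E F[G]&\le\frac{2k}{\delta}\log\Big(\frac{13k}{\delta}\Big)\,F^*\,. \notag
\end{align}
\item[(b)] There is an absolute constant $\gamma>0$ with the following property. For all $k$ and $\delta\le1/100$, there is such an instance, with $F^*>0$, in which \eqref{eq:relaxed} forces
\begin{align*}
\E F[G]\ge\frac{\gamma k}{\delta\log^2(k/\delta)}\,F^*\,.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:general}.
\end{proof}

The proof of (a) writes an optimal belief as the prior conditioned on a random subset of the constraints, in the manner of \citet{edwards1988}. The expected size of this subset is at most $2F^*/\delta$, whatever the value of $M$. The result is in the spirit of the low-entropy measure decompositions of \citet{eldan2020}. That randomization can help under chance constraints was shown by \citet{ono2016}.

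\section{Closed-Loop Control}
\label{sec:control}
A constraint on a belief does not by itself constrain the environment. In this section we realize the beliefs as laws of a controlled system, so that \eqref{eq:chance} bounds actual violation probabilities. We consider
\begin{align}
\mathrm{d}s_t=(A_ts_t+w_t)\dd t+B_t(u_t\dd t+\mathrm{d}W_t)\,,\qquad C[u]=\frac12\,\E\int_0^T\|u_t\|^2\dd t\,, \label{eq:system}
\end{align}
with a fixed initial state, bounded deterministic $A_t,B_t,w_t$, and a Brownian motion $W$. Noise and control share a channel, as in path-integral control \citep{kappen2005} and in \citet{chen2016}. A controller is any progressively measurable process on a filtered probability space that carries $W$ as a Brownian motion. It may be nonlinear, history-dependent and randomized.

Constraints are imposed on the states at finitely many times. We collect these states in $x$, and remove coordinates that are affine functions of the others. Solving \eqref{eq:system} gives
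\begin{align}
x=m+\int_0^TK_t\,(u_t\dd t+\mathrm{d}W_t)\,,\qquad V=\int_0^TK_tK_t^\top\dd t\succ0\,, \label{eq:sampled}
\end{align}
with bounded deterministic $K_t$. The uncontrolled law of $x$ is $p=\N(m,V)$. A controller is feasible if the resulting law of $x$ is feasible. We write $C^*$ for the infimum of $C$ over all feasible controllers.

\subsection{Control Law}
An affine controller is an affine function of the state history with deterministic coefficients, so that $x$ remains Gaussian. An open-loop controller is a deterministic function of time.

\begin{theorem}
\label{thm:control}
For the system \eqref{eq:system}, in any dimension and over any horizon, $C^*=F^*$. Moreover:
\begin{enumerate}
\item[(a)] For corridors, some feasible affine controller has $C[u]\le C^*/\kappa$.
\item[(b)] For floors, some feasible open-loop controller has $C[u]\le C^*/\kappa$.
\item[(c)] For safe regions of complexity $k$ with $C^*<\infty$, and $\delta\in(0,1)$, an affine controller drawn at random at time zero achieves violation probabilities at most $\epsilon_j+\delta$ and energy at most $(2k/\delta)\log(13k/\delta)\,C^*$.
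\end{enumerate}
The factors in (a) and (b) are the best possible for these classes of controllers.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:control}.
\end{proof}

Convex quadratic state costs can be included. By completion of squares, the total cost equals the unconstrained optimum plus the energy of the deviation from the linear-quadratic regulator. Theorem~\ref{thm:control} then bounds the excess cost, with $p$ the law of the regulated system.

\subsection{Comparison for the Drone Model}
The drone of \citet{vandelaar2021} is a random walk with known mean wind and step variance $v_w$. At each step it must exceed a minimal elevation with probability $0.99$. The elevations at steps $i$ and $j$ have covariance $v_w\min(i,j)\ge0$, so these constraints are floors. Discrete-time policies are piecewise constant controllers in \eqref{eq:system}, and the open-loop controller of Theorem~\ref{thm:control}(b) is piecewise constant too. Hence, for every horizon and wind profile, the best feasible open-loop plan uses at most $14$ times the energy of any feasible feedback policy.

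If the drone must instead stay in a corridor around its nominal path, then $\tilde q$ is the belief of a goal-driven agent with tuned Gaussian goal priors. At $\epsilon=0.01$, an exact chance-driven agent can improve on it by a factor of at most $3.57$.

\section{Conclusions}
\label{sec:conclusion}
We determined the worst-case price of Gaussian beliefs under centered two-sided chance constraints, and of translated beliefs under positively correlated one-sided constraints. In both cases it is the price for one scalar constraint, and message passing attains it. The same constants compare affine and open-loop control with unrestricted feedback. For general polyhedral regions, randomization and a tolerance restore a dimension-free guarantee.

Some questions remain. For floors, our constant is sharp for translates, but may be improvable when the covariance is also optimized. We have not analyzed the update that matches both moments in that case. Theorem~\ref{thm:general} is an existence result and does not come with an efficient algorithm. Finally, Theorem~\ref{thm:control} concerns state constraints, full observation and a shared channel for noise and control.

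\appendix
\section*{Appendix}
\section{Standard Results}
\label{app:standard}

\paragraph{Log-concavity.}
Marginals of log-concave functions are log-concave \citep{prekopa1973}. A standard Gaussian conditioned on a convex set has covariance at most $I$ \citep{brascamp1976}. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \citep[Lemma~5.5]{lovasz2007}.

\paragraph{The normal hazard rate.}
The function $\lambda=\varphi/Q$ is convex on $\R$, and $\lambda'(r)=\lambda(r)(\lambda(r)-r)\in(0,1)$ \citep{sampford1953}. We use the values
\begin{align}
0.79<\lambda(0)<0.8\,,\quad\lambda'(0)=\tfrac2\pi<0.64\,,\quad\lambda(\tfrac32)-\tfrac32=0.4386\ldots<0.44\,. \label{eq:values}
\end{align}

\paragraph{Entropy and energy.}
Let $\mathbb W$ be Wiener measure. For any controller, the law $\mathbb P$ of $Y_t=W_t+\int_0^tu$ satisfies $\KL(\mathbb P\,\|\,\mathbb W)\le C[u]$. Conversely, every $\mathbb P$ with finite divergence arises with equality from a controller that is adapted to $Y$ \citep{follmer1985,lehec2013}.

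\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:optimal}}\label{pf:optimal}
For $\eta\ge0$, let $q_\eta$ be the belief \eqref{eq:qstar} with normalizer $Z(\eta)$. Put $\Lambda(\eta)=-\log Z(\eta)-\sum_j\eta_j\epsilon_j$. For every $q$,
\begin{align}
F[q]+\sum_j\eta_j\big(q(\Sf_j^c)-\epsilon_j\big)=\KL(q\,\|\,q_\eta)+\Lambda(\eta)\,. \label{eq:gibbs}
\end{align}
Inserting the strictly feasible belief shows that $\Lambda(\eta)\to-\infty$ as $\|\eta\|\to\infty$. So $\Lambda$ has a maximizer on $[0,\infty)^M$. At this point $\partial_j\Lambda=q_\eta(\Sf_j^c)-\epsilon_j$ is nonpositive, and vanishes if $\eta_j>0$. Hence $q_\eta$ is feasible and $F[q_\eta]=\Lambda(\eta)$. Now \eqref{eq:gibbs} gives \eqref{eq:sensitivity}. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:monotone}}\label{pf:monotone}
For $J\subset\{1,\dots,M\}$, let $\Sf_J=\bigcap_{i\in J}\Sf_i$. Since $e^{-\eta_i(1-g_i)}=e^{-\eta_i}+(1-e^{-\eta_i})g_i$,
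\begin{align}
e^{-\sum_i\eta_i(1-g_i)}=\sum_J\omega_J\mathbf 1_{\Sf_J}\,,\qquad\omega_J=\prod_{i\in J}(1-e^{-\eta_i})\prod_{i\notin J}e^{-\eta_i}\,. \label{eq:expand}
\end{align}
The ratio of the densities of $y_j$ under $q$ and $p_\tau$ is therefore a nonnegative combination of the functions $h_J(y)=p_\tau(\Sf_J\mid y_j=y)$. Under $p_\tau$, Gaussian regression gives $y_i=\alpha_iy_j+\zeta_i$ for all $i$, with a Gaussian vector $\zeta$ that is independent of $y_j$.

For corridors, $\zeta$ is centered. The set of $(y,\zeta)$ with $(\alpha_iy+\zeta_i)^2\le b_i$ for all $i\in J$ is convex and symmetric. Integrating over the subspace that supports $\zeta$ shows that $h_J$ is even and log-concave. It is thus nonincreasing in $y^2$, as in the theorem of \citet{anderson1955}.

For floors, $p_\tau$ has covariance $V$, so all $\alpha_i\ge0$. The event that $\alpha_iy+\zeta_i\ge-b_i$ for all $i\in J$ grows with $y$. Thus $h_J$ is nonincreasing in $-y$. \hfill\qedsymbol

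\subsection{Proof of Lemma \ref{lem:least}}\label{pf:least}
Let $\mu_-<\mu_+$ be the means of $\ell_j$ under $\nu_j^c$, conditioned on the safe and the unsafe region. On each region, the nonincreasing density of $\nu$ has nonpositive covariance with $\ell_j$. The corresponding conditional means under $\nu$ are therefore at most $\mu_-$ and $\mu_+$. Hence
\begin{align*}
\E_\nu[\ell_j]\le\mu_-+\nu(\ell_j>b_j)(\mu_+-\mu_-)\le\mu_-+\epsilon_j(\mu_+-\mu_-)\,.
\end{align*}
Since $c=\mu_-+\beta_j(c)(\mu_+-\mu_-)$, the right side is $c-\Delta_j(c)$. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:scalar}}\label{pf:scalar}
We drop the index $j$, and assume $c>\bar c$. The law $\nu^{\bar c}$ has a decreasing density with respect to $\nu^c$, so Lemma~\ref{lem:least} gives the upper bound.

For the lower bound, note that the difference of conditional means in \eqref{eq:delta} equals $\operatorname{Cov}(\ell,\mathbf 1_{\ell>b})/(\beta(1-\beta))$. For $r<z$, let $A(r,z)=\frac1{z-r}\int_r^z\varphi$. Jensen's inequality gives
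\begin{align}
\log\frac{A(r,z)}{\varphi(z)}\ge\frac1{z-r}\int_r^z\frac{z^2-s^2}{2}\dd s=\frac{(z-r)(2z+r)}{6}\,. \label{eq:jensen}
\end{align}

\paragraph{Corridors.}
By scaling, take $\bar c=1$ and $b=z^2$. Write $c=z^2/r^2$ with $0<r<z$. Then $\beta=2Q(r)$, and the covariance above is $2cr\varphi(r)$. Define
\begin{align*}
L(r)=\frac{2r\varphi(r)}{2Q(r)(1-2Q(r))}=\frac{r\lambda(r)}{2\int_0^r\varphi}\,.
\end{align*}
We have $\Delta(c)=2(z-r)A(r,z)\,cL(r)$ and $\kappa(\epsilon)=z\varphi(z)L(z)$. Since $c-1=c(z^2-r^2)/z^2$,
\begin{align}
\frac{\Delta(c)}{\kappa(\epsilon)(c-1)}=\frac{2z}{z+r}\cdot\frac{A(r,z)}{\varphi(z)}\cdot\frac{L(r)}{L(z)}\,. \label{eq:ratio}
\end{align}
We use \eqref{eq:jensen} and the inequality $\log(s/t)\ge2(s-t)/(s+t)$ for $s\ge t>0$. The logarithm of the product of the first two factors is then at least
\begin{align*}
(z-r)\Big(\frac2{3z+r}+\frac{2z+r}6\Big)\ge(z-r)\Big(\frac2{3z+r}+\frac{3z+r}9\Big)\ge\frac{2\sqrt2}3(z-r)\,.
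\end{align*}
As $2\sqrt2/3>0.94$, the ratio \eqref{eq:ratio} is at least one provided that $(\log L)'\le0.94$ on $(0,\infty)$. Differentiation gives
\begin{align*}
(\log L)'(r)=\lambda(r)-r+\frac{v(r)}r\,,\qquad v(r)=1-\frac{r\varphi(r)}{\int_0^r\varphi}=\frac{\int_0^rs^2\varphi(s)\dd s}{\int_0^r\varphi}\,.
\end{align*}
Because $\varphi$ decreases on $[0,r]$, we have both $v(r)\le r^2/3$ and $v(r)\le1-e^{-r^2/2}$.

For $r\le3/2$, the derivative is at most $\lambda(r)-r+r/3$. This function is convex, and by \eqref{eq:values} it is below $0.94$ at $0$ and at $3/2$.

For $r\ge3/2$, we have $\lambda(r)-r<0.44$, so it suffices to show $v(r)\le r/2$. This is clear for $r\ge2$. For $r=2-s$ with $0\le s\le1/2$, convexity of $e^{-r^2/2}$ on $[1,\infty)$ gives $e^{-r^2/2}\ge e^{-2}(1+2s)\ge s/2$. Therefore $v(r)\le1-s/2=r/2$.

\paragraph{Floors.}
By scaling and translation, take $\sigma=1$, $\bar c=0$ and $b=z>0$. Write $c=z-r$ with $r<z$. Then $\beta=Q(r)$, and the covariance is $\varphi(r)$. Now define
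\begin{align*}
L(r)=\frac{\varphi(r)}{Q(r)Q(-r)}=\lambda(r)+\lambda(-r)\,.
\end{align*}
We have $\Delta(c)/c=A(r,z)L(r)$ and $\kappa(\epsilon)=\varphi(z)L(z)$. We claim that
\begin{align}
0\le(\log L)'(r)=\lambda(r)-\lambda(-r)-r\le r/2\qquad\text{for }r\ge0\,. \label{eq:floorder}
\end{align}
The lower bound holds because $L$ is even and convex. For $r\ge3/2$, the upper bound follows from $\lambda(r)-r<0.44$. For $r\le3/2$, convexity and \eqref{eq:values} give the chord bound $\lambda(r)-r\le\lambda(0)-0.23r$ and the tangent bound $\lambda(-r)\ge\lambda(0)-0.64r$. The derivative is thus at most $0.41r$, which proves the claim.

If $r\ge0$, then \eqref{eq:floorder} gives
\begin{align*}
\log\frac{L(z)}{L(r)}\le\frac{z^2-r^2}4\le\frac{(z-r)(2z+r)}6\,,
\end{align*}
and \eqref{eq:jensen} yields $A(r,z)L(r)\ge\kappa(\epsilon)$.

If $r=-s<0$, then $A(r,z)$ is a convex combination of $A(0,z)$ and $A(0,s)$. The previous case gives $A(0,z)L(s)\ge A(0,z)L(0)\ge\kappa(\epsilon)$. By \eqref{eq:floorder},
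\begin{align*}
A(0,s)L(s)=\frac{\lambda(s)-\lambda(-s)}{2s}\ge\frac12\,.
\end{align*}
Also by \eqref{eq:floorder}, $\varphi L$ decreases on $[0,\infty)$. So $\kappa(\epsilon)\le\kappa(1/5)=0.489\ldots<1/2$, and again $A(r,z)L(r)\ge\kappa(\epsilon)$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:price}}\label{pf:price}
\paragraph{Part (a).}
We move the prior from $p$ to $p_\tau$, as in thermodynamic integration \citep{gelman1998}, and follow the exact constrained optimum. Let $H=\sum_j\tau_j\ell_j$. For $s\in[0,1]$, define
\begin{align*}
\psi(s)=\log\E_p[e^{-sH}]\,,\qquad R(s)=\inf_q\big\{F[q]+s\,\E_q[H]\big\}\,.
\end{align*}
The infimum runs over feasible beliefs with finite free energy, all of which have finite second moments. The expression in braces equals $\KL(q\,\|\,p_{s\tau})-\psi(s)$. Therefore
\begin{align}
R(0)=F^*\,,\qquad R(1)\ge-\psi(1)\,. \label{eq:ends}
\end{align}
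By Lemma~\ref{lem:optimal} for the prior $p_{s\tau}$, the infimum is attained by a belief $q_s$ to which Lemma~\ref{lem:monotone} applies.

Let $\tau_j>0$. Since $\tau$ does not overcorrect, $c_j(s\tau)\ge c_j(\tau)\ge\bar c_j$. Lemmas~\ref{lem:monotone}, \ref{lem:least} and~\ref{lem:scalar} give
\begin{align*}
\E_{q_s}[\ell_j]\le c_j(s\tau)-\Delta_j\big(c_j(s\tau)\big)\le(1-\kappa)\,c_j(s\tau)+\kappa\,c_j(\tau)\,.
\end{align*}
We multiply by $\tau_j$, sum over $j$, and use $\E_{p_{s\tau}}[H]=-\psi'(s)$:
\begin{align}
\E_{q_s}[H]\le-(1-\kappa)\psi'(s)+\kappa\,\E_{p_\tau}[H]\,. \label{eq:slope}
\end{align}
The feasible set does not depend on $s$. Using $q_s$ as a candidate at $s'>s$ gives $R(s')-R(s)\le(s'-s)\E_{q_s}[H]$. We insert \eqref{eq:slope} and sum over a partition of $[0,1]$. As the mesh tends to zero, continuity of $\psi'$ and $\psi(0)=0$ give
\begin{align*}
R(1)-R(0)\le-(1-\kappa)\psi(1)+\kappa\,\E_{p_\tau}[H]\,.
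\end{align*}
With \eqref{eq:ends}, we conclude that
\begin{align*}
F^*\ge\kappa\big(-\psi(1)-\E_{p_\tau}[H]\big)=\kappa\,F[p_\tau]\,.
\end{align*}

\paragraph{Part (b).}
Let $D(\tau)=-\log\E_p[\exp(-\sum_j\tau_j\ell_j)]-\sum_j\tau_j\bar c_j$. For every $q$ with finite free energy,
\begin{align}
F[q]+\sum_j\tau_j\big(\E_q[\ell_j]-\bar c_j\big)=\KL(q\,\|\,p_\tau)+D(\tau)\,. \label{eq:dual}
\end{align}
A goal-driven belief with large weights has $\E[\ell_j]<\bar c_j$ for all $j$. As in Appendix~\ref{pf:optimal}, $D$ therefore has a maximizer on $[0,\infty)^M$. Since $\partial_jD=c_j(\tau)-\bar c_j$, this maximizer satisfies
\begin{align}
c_j(\tau)\le\bar c_j\ \text{ for all }j\,,\quad\text{with equality if }\tau_j>0\,. \label{eq:kkt}
\end{align}
Condition \eqref{eq:kkt} says precisely that $p_\tau$ is feasible and $\tau$ does not overcorrect. For any such $\tau$ we have $D(\tau)=F[p_\tau]$. By \eqref{eq:dual}, $p_\tau$ is then the unique minimizer of $F$ under the moment constraints $\E_q[\ell_j]\le\bar c_j$. This proves uniqueness of $\tilde q$, and \eqref{eq:main} follows from (a).

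For floors, every feasible translate of $p$ satisfies the moment constraints. For corridors, moving the mean of a feasible Gaussian to $m$ increases neither $F$ nor any violation probability. The resulting Gaussian satisfies the moment constraints. This proves both optimality claims.

\paragraph{Part (c).}
Take $n=M=1$, normalized as in Appendix~\ref{pf:scalar}, and let the prior mean $c$ of $\ell$ decrease to $\bar c$. By Lemma~\ref{lem:optimal}, the optimal belief is the single correction. With $\beta=\beta(c)$,
\begin{align*}
F^*=\epsilon\log\frac\epsilon\beta+(1-\epsilon)\log\frac{1-\epsilon}{1-\beta}\sim\frac{(\beta-\epsilon)^2}{2\epsilon(1-\epsilon)}\,.
\end{align*}
For corridors, $\beta-\epsilon\sim z\varphi(z)(c-1)$ and $F[\tilde q]=\frac12(\log c+1/c-1)\sim(c-1)^2/4$. For floors, $\beta-\epsilon\sim\varphi(z)c$ and $F[\tilde q]=c^2/2$. In both cases $F^*/F[\tilde q]\to\kappa(\epsilon)$. \hfill\qedsymbol

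\subsection{Proof of Theorem \ref{thm:mp}}\label{pf:mp}
Part (a) is Lemma~\ref{lem:scalar}.

For (b), the update at node $j$ sets $c_j(\tau)=\bar c_j$ if this is possible with $\tau_j\ge0$, and sets $\tau_j=0$ otherwise. It thus maximizes $D$ over $\tau_j\ge0$. Such coordinate ascent is classical \citep{hildreth1957,speed1986}, and we give the short convergence argument.

The function $D$ is strictly concave in each coordinate. Hence the sweep map $U$ satisfies $D(U\tau)\ge D(\tau)$, with equality only if every node update fixes $\tau$. In that case \eqref{eq:kkt} holds. The explicit updates show that $U$ is continuous. They also show that the iterates are bounded: $\tau_j\le1/(2\bar c_j)$ for corridors, and $\tau_j\le|\bar c_j|/\sigma_j^2$ for floors, where $c\le0$. So $D$ converges along the iterates, and every accumulation point has $D(U\tau)=D(\tau)$. By Theorem~\ref{thm:price}(b), every accumulation point gives the belief $\tilde q$. The means and covariances therefore converge to those of $\tilde q$.

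For (c), the stopping rule gives the bound on the violation probabilities. If $\tau_j>0$ at a fixed point, then the inner loop at node $j$ ran at least once. By (a), $c_j(\tau)=c'\ge\bar c_j$. So $\tau$ does not overcorrect, and Theorem~\ref{thm:price}(a) applies. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:counter}}\label{pf:counter}
The $y_j$ sum to zero, and any $n$ of them form a coordinate system. For each $j$, the event that $0<y_i<1$ for all $i\ne j$ has positive probability and violates only constraint $j$. The uniform mixture of $p$ conditioned on these $n+1$ events is feasible, with finite free energy.

Under a nondegenerate Gaussian, some $y_j$ has nonpositive mean, and so is negative with probability at least $1/2$. Moreover, at least one constraint is violated almost surely, and at least two are violated with positive probability. The violation probabilities therefore sum to more than $1=\sum_j\epsilon_j$. This remains true for mixtures. \hfill\qedsymbol

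\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}
\paragraph{Part (a).}
After an affine change of variables, $p=\N(0,I)$. Apply Lemma~\ref{lem:optimal} with the levels $\epsilon_j+\delta/2$, and let $q^*$, $\eta$ and $Z$ be the result. Inserting beliefs that are feasible for the original levels in \eqref{eq:sensitivity} gives
\begin{align}
\bar\eta:=\sum_j\eta_j\le2F^*/\delta\,. \label{eq:etabound}
\end{align}

\emph{A random subset of constraints.} Let $(X,J)$ have joint density $Z^{-1}\omega_J\,p(x)\mathbf 1_{\Sf_J}(x)$, with $\omega_J$ from \eqref{eq:expand}. Then $X\sim q^*$. Given $J$, the law of $X$ is $p$ conditioned on $\Sf_J$. Given $X$, the index $j$ belongs to $J$ with probability $(1-e^{-\eta_j})g_j(X)\le\eta_j$. Since $\sum_J\omega_J=1$ and $Z\ge e^{-\bar\eta}$, we obtain
\begin{align*}
\E|J|\le\bar\eta\,,\qquad\E\log\frac1{p(\Sf_J)}\le\log\E\frac1{p(\Sf_J)}\le\log\frac1Z\le\bar\eta\,.
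\end{align*}
The half-spaces of the constraints in $J$ split $\Sf_J$ into at most $2^{k|J|}$ convex cells. Let $\mathcal K$ be the cell that contains $X$. Given $(J,\mathcal K)$, the law of $X$ is $p$ conditioned on $\mathcal K$. The entropy of $\mathcal K$ given $J$ is at most $k|J|\log2$, so
\begin{align}
\E\log\frac1{p(\mathcal K)}\le\bar\eta\,(1+k\log2)\,. \label{eq:cell}
\end{align}

\emph{The Gaussian.} Let $P$ be the orthogonal projection on the span of the normals of these half-spaces. Its rank is $d\le k|J|$. Given $(J,\mathcal K)$, the vector $(I-P)X$ is standard Gaussian on the kernel of $P$ and is independent of $PX$. Let $\mu$ and $\Sigma$ be the conditional mean and covariance of $PX$. By Appendix~\ref{app:standard}, $\tr\Sigma\le d$. With $\alpha=\delta/(2k)$, define
\begin{align*}
G=\N\big(PX,\;\alpha^2\Sigma+I-P\big)\,.
\end{align*}
For an independent standard Gaussian vector $\zeta$, the vector $X'=X+\alpha\Sigma^{1/2}\zeta$ has law $G$ given $(J,\mathcal K,PX)$.

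\emph{Violation probabilities.} Fix any hyperplane with normal $a$, and condition on $(J,\mathcal K)$. The variable $a^\top X$ is log-concave with some variance $\sigma^2\ge a^\top\Sigma a$, so its density is at most $1/\sigma$. The independent increment $a^\top(X'-X)$ has mean absolute value at most $\alpha\sigma$. Hence the hyperplane separates $X$ from $X'$ with probability at most $\alpha$. A union bound over the $k$ hyperplanes of $\Sf_j$ gives
\begin{align*}
\E\,G(\Sf_j^c)\le q^*(\Sf_j^c)+k\alpha\le\epsilon_j+\delta\,.
\end{align*}

\emph{Free energy.} With the determinant taken on the range of $P$,
\begin{align*}
\E\big[F[G]\mid J,\mathcal K\big]=\tfrac12\big(\|\mu\|^2+\tr\Sigma-d-\log\det\Sigma\big)+\tfrac{\alpha^2}2\tr\Sigma+d\log\tfrac1\alpha\,.
\end{align*}
The first term is the free energy of the Gaussian with the same mean and covariance as $p$ conditioned on $\mathcal K$. Gaussians maximize entropy for given moments, so this term is at most $\log(1/p(\mathcal K))$. Using \eqref{eq:cell}, $\E d\le k\bar\eta$ and $\alpha\le1/2$, we find
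\begin{align*}
\E F[G]\le\bar\eta\Big(1+k\log2+\frac k8+k\log\frac{2k}\delta\Big)\le k\bar\eta\log\frac{13k}\delta\,.
\end{align*}
The claim follows from \eqref{eq:etabound}.

\paragraph{Part (b).}
Take $p=\N(0,I_k)$ and one safe region $\Sf=\{\max_ix_i\le b\}$, with $kQ(b)=8\delta$ and $\epsilon=\delta$. Then $1\le b^2\le2\log(k/\delta)$. The prior violation probability lies between $8\delta-32\delta^2>\epsilon$ and $8\delta$. Thus $F^*>0$, and conditioning on $\Sf$ gives $F^*\le-\log(1-8\delta)\le9\delta$.

Let $\theta>0$ be a small absolute constant. We show that any Gaussian $G$ with $F[G]\le\theta^2k/(4b^4)$ has $G(\Sf^c)>4\delta$. By the chain rule, $F[G]=\sum_id_i$, where
\begin{align*}
d_i=\E_G\KL\big(G(x_i\mid x_1,\dots,x_{i-1})\,\|\,\N(0,1)\big)\,.
\end{align*}
At least $3k/4$ indices have $d_i\le\theta^2/b^4$, and we call them good. Let $\mu_i$, $s_i$ and $\rho_{il}$ be the means, standard deviations and correlations under $G$. Now $d_i$ is the divergence of the marginal of $x_i$ plus the mutual information between $x_i$ and its predecessors. Hence $2d_i\ge\mu_i^2+(s_i-1)^2$, and $2d_i\ge\rho_{il}^2$ for $l<i$. For distinct good $i$ and $l$, the numbers $\mu_i$, $s_i-1$ and $\rho_{il}$ are therefore $O(\theta/b^2)$, with absolute implied constants.

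The standardized thresholds $b_i=(b-\mu_i)/s_i$ are then $b+O(\theta/b)$. Since $(-\log Q)'(r)=\lambda(r)\le r+1$ for $r\ge0$, we have $Q(b+O(\theta/b))=(1+O(\theta))Q(b)$. For small $\theta$, this gives $G(x_i>b)\ge0.9\,Q(b)$. With $\rho=|\rho_{il}|$, the correlation matrix of $(x_i,x_l)$ is at most $(1+\rho)I$. Bounding the joint density accordingly gives, for small $\theta$,
\begin{align*}
G(x_i>b,\,x_l>b)\le\sqrt{\frac{1+\rho}{1-\rho}}\;Q\Big(\frac{b_i}{\sqrt{1+\rho}}\Big)\,Q\Big(\frac{b_l}{\sqrt{1+\rho}}\Big)\le2\,Q(b)^2\,.
\end{align*}
Bonferroni's inequality over the good indices yields $G(\Sf^c)\ge5.4\delta-64\delta^2>4\delta$.

If a random Gaussian satisfies \eqref{eq:relaxed}, then $G(\Sf^c)\le4\delta$ with probability at least $1/2$, by Markov's inequality. So $\E F[G]\ge\theta^2k/(8b^4)$. The bounds on $b^2$ and $F^*$ give the claim with $\gamma=\theta^2/288$. \hfill\qedsymbol

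\subsection{Proof of Theorem \ref{thm:control}}\label{pf:control}
By \eqref{eq:sampled}, $x$ is a function of the path $Y=W+\int u$. If a controller gives $x$ the law $q$, then Appendix~\ref{app:standard} and data processing give $C[u]\ge F[q]$. Conversely, let $F[q]<\infty$ and $\rho=q/p$. The path law with density $\rho(x)$ relative to $\mathbb W$ gives $x$ the law $q$, and has divergence $F[q]$. It is realized by a controller with energy $F[q]$. Hence $C^*=F^*$.

For a nondegenerate Gaussian $q$ this controller is explicit. Let
\begin{align*}
\xi_t=m+\int_0^tK\dd Y\,,\qquad\rho_t(\xi)=\E\,\rho(\xi+\zeta_t)\,,\qquad\zeta_t\sim\N\Big(0,\int_t^TKK^\top\Big)\,.
\end{align*}
The function $\log\rho$ is quadratic with Hessian strictly below $V^{-1}$, and $\zeta_t$ has covariance at most $V$. So $\rho_t$ is finite, and $\log\rho_t$ is quadratic with coefficients that are continuous on $[0,T]$. Put
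\begin{align}
u_t=K_t^\top\nabla\log\rho_t(\xi_t)\,. \label{eq:law}
\end{align}
Under $\mathbb W$, It\^o's formula shows that the martingale $\rho_t(\xi_t)$ is the stochastic exponential of $\int u^\top\mathrm dY$. By Girsanov's theorem and uniqueness for linear stochastic equations, \eqref{eq:law} gives $x$ the law $q$ at energy $F[q]$. The rows of $K_t$ are linear combinations of the rows of $B_t$, and $B_t\dd Y_t=\mathrm ds_t-(A_ts_t+w_t)\dd t$. Thus $\xi_t$ and $u_t$ are affine functions of the state history.

Taking $q=\tilde q$ proves (a). For floors, $\log(\tilde q/p)$ is affine, so \eqref{eq:law} reduces to the deterministic input $u_t=K_t^\top\sum_j\tau_ja_j$. This proves (b). For (c), draw $G$ from Theorem~\ref{thm:general}(a) independently of $W$, and apply \eqref{eq:law} with $q=G$.

Finally, affine controllers produce Gaussian laws, and open-loop controllers produce translates of $p$. By Theorem~\ref{thm:price}(b), feasible controllers of these classes have energy at least $F[\tilde q]$ for corridors and floors respectively. The examples of Theorem~\ref{thm:price}(c) arise from $\mathrm ds_t=u_t\dd t+\mathrm dW_t$ with one terminal constraint. The factors in (a) and (b) are therefore sharp. \hfill\qedsymbol

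\end{document}
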